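# Sharp Rates and Generic Convergence of the Principal Factors Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal factors method fits $k$ factor structure to a symmetric $n\times n$ matrix $A$ with unit diagonal by alternately truncating a spectral decomposition and resetting the diagonal. Its iterates can be unbounded, which puts it outside the usual convergence theory. We analyze the method in exact arithmetic without assuming boundedness, an eigenvalue gap, or a good starting matrix. For every input, the objective is within $O(t^{-1/3})$ of its limit after $t$ steps, the communalities are $O(t^{1/3})$, and the gradient norm exceeds $\mathrm{tol}$ on only $O(\mathrm{tol}^{-2})$ steps. For almost every $A$, the fitted matrices converge for every $k$ and every start, in one of two ways. Either the convergence is geometric, or between one and $k$ communalities diverge like $(3c_it)^{1/3}$, with explicit constants $c_i$, and the error has exact order $t^{-1/3}$. For each $1\le k\le n-2$ the second behavior occurs on an open set of positive definite correlation matrices and starting matrices, so all three exponents are sharp.

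**Key words.** correlation matrix, factor structure, principal factors method, alternating projections, Heywood case, semialgebraic set

**AMS subject classifications.** 65F30, 90C26, 62H25

## 1. Introduction

Factor models replace an empirical correlation matrix by one of the form
$$C(X)=I+\operatorname{off}(XX^T),\qquad X\in\mathbb R^{n\times k},$$
where $\operatorname{off}$ sets the diagonal to zero. Given a symmetric matrix $A$ with unit diagonal, the least squares choice of $X$ minimizes
$$f(X)=\|A-C(X)\|_F^2 .$$
This criterion is used in psychometrics [7] and in the pricing of credit baskets [2]. The squared row norms of $X$ are called *communalities*. On the set $\Omega$ where they are all at most 1, $C(X)$ is a correlation matrix.

The principal factors method (PFM), also called iterated principal axis factoring, goes back at least to Thomson [14]. It ignores the constraint $X\in\Omega$ and takes
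$$X_{t+1}\in\operatorname*{argmin}_{X\in\mathbb R^{n\times k}}\big\|A-I+\operatorname{Diag}(d(t))-XX^T\big\|_F,\qquad d(t)=\operatorname{diag}(X_tX_t^T).\tag{1.1}$$
Borsdorf, Higham, and Raydan [4] identified (1.1) as an alternating projections method and pointed out that no convergence result was available for it. It was fast in most of their experiments, yet on one $5\times5$ matrix it needed more than $10^7$ steps to bring the gradient norm down to $10^{-3}$. They also found that projecting the last iterate onto $\Omega$ can spoil the fit.

Later analyses are local or assume a model. Ciccone, Ferrante, and Zorzi [5] and Yeon and Anitescu [15] give local results for closely related iterations. Zhang, Cai, and Wu [17] treat a variant for data near an incoherent low rank matrix. General results based on Łojasiewicz inequalities [3], [11] cover many nonconvex descent and projection methods, but they need the iterates to have a cluster point. For PFM that hypothesis fails on an open set of inputs, so the behavior at infinity has to be understood.

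In section 2 we show that a large communality $d_i$ changes by only $O(d_i^{-2})$ in one step. In section 3 we deduce three bounds that hold for every $A$, $k$, and $X_0$. The communalities are $O(t^{1/3})$, the objective converges at the rate $O(t^{-1/3})$, and the stopping test of [4] fails on only $O(\mathrm{tol}^{-2})$ steps. Section 4 describes the iteration near points with infinite communalities.

The main result, Theorem 5.2, is in section 5. For $A$ outside a set of measure zero, $C(X_t)$ converges from every start, either geometrically or according to an explicit cube root law. We also show that for such $A$ almost every start avoids saddle points. Section 6 shows that the exponents are sharp for $k\le n-2$, and that some matrices must be excluded from Theorem 5.2 if ties between eigenvalues can be broken arbitrarily. Section 7 contains conclusions.

Throughout, arithmetic is exact, $A\ne I$, $1\le k\le n-1$, and any minimizer may be chosen in (1.1). The matrix $A$ need not be positive semidefinite. We write $\operatorname{diag}(M)$ for the vector of diagonal elements of $M$ and $\operatorname{Diag}(d)$ for a diagonal matrix. An unmarked norm is the 2-norm. The matrix $\widehat A=A-I$ has columns $a_i$ and principal submatrices $\widehat A_T$, and
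$$\nu=-\lambda_{\min}(\widehat A)>0,\qquad \sigma=\max\{\|\widehat A\|_F,\ f(X_0)^{1/2}\}.$$
If $A$ is a correlation matrix then $\nu\le1$.

## 2. Basic properties

For a symmetric matrix $B$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\Pi_k(B)$ be the set of matrices $\sum_{j\le k}\max(\lambda_j,0)v_jv_j^T$, taken over all corresponding orthonormal eigenbases. These are the nearest positive semidefinite matrices to $B$ of rank at most $k$. The graph of $\Pi_k$ is closed and semialgebraic. We set $\Pi_0(B)=\{0\}$.

Put $B(d)=\widehat A+\operatorname{Diag}(d)$. A *residual at $d$* is a matrix $R=B(d)-M$ with $M\in\Pi_k(B(d))$. It satisfies $MR=0$ and $RB(d)=R^2$. We write
$$r=\operatorname{diag}(R),\qquad g(d)=\|R\|_F^2 .$$
The function $g$ is continuous and does not depend on the choice of $M$. Using $M$ and $XX^T$, respectively, as trial approximations gives
$$g(d+h)\le g(d)+2r^Th+\|h\|^2,\tag{2.1}$$
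$$g(\operatorname{diag}(XX^T))\le f(X).\tag{2.2}$$
For the iteration (1.1), let $R_t=B(d(t))-X_{t+1}X_{t+1}^T$, $r(t)=\operatorname{diag}(R_t)$, and $g_t=g(d(t))$.

**Lemma 2.1.** *We have $d(t+1)=d(t)-r(t)$, $C(X_{t+1})=A-\operatorname{off}(R_t)$, and*
$$g_{t+1}\le f(X_{t+1})=g_t-\|r(t)\|^2,\tag{2.3}$$
$$\|\nabla f(X_{t+1})\|_F^2=16\sum_i r_i(t)^2d_i(t+1).\tag{2.4}$$

*Proof.* The first two formulae are the diagonal and off-diagonal parts of the definition of $R_t$. Together with (2.2) they give (2.3). By [4, Lem. 4.1], $\nabla f(X)=-4(A-C(X))X$. Since $R_tX_{t+1}=0$, we obtain $\nabla f(X_{t+1})=4\operatorname{Diag}(r(t))X_{t+1}$, which gives (2.4). □

Hence $g_t\le\sigma^2$, the sequences $g_t$ and $f(X_t)$ decrease to a common limit $f_\infty$, and $r(t)\to0$. The next lemma is the source of the exponent $1/3$.

**Lemma 2.2.** *Let $R$ be a residual at $d\ge0$.*

(a) *$-r_i\le\nu$ and $-r_id_i^2\le\nu\|a_i\|^2$.*

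(b) *If $d_i>\|R\|$ then $r_i=a_i^TR\,(d_iI-R)^{-2}a_i$.*

(c) *If $\|\widehat A\|_F\le\sigma$ and $\|R\|_F\le\sigma$ then $|r_i|d_i^2\le4\sigma^3$.*

*Proof.* Let $(\lambda_j,v_j)$ be the eigenpairs of $B(d)$. All $\lambda_j$ are at least $-\nu$, so $-r_i\le\nu\sum_{\lambda_j<0}(e_i^Tv_j)^2\le\nu$. Moreover $a_i^Tv_j=(\lambda_j-d_i)e_i^Tv_j$, so $d_i|e_i^Tv_j|\le|a_i^Tv_j|$ when $\lambda_j<0$. This proves (a).

Applying $RB(d)=R^2$ to $e_i$ gives $Re_i=-(d_iI-R)^{-1}Ra_i$. Using this identity twice,
$$r_i=-(Re_i)^T(d_iI-R)^{-1}a_i=a_i^TR(d_iI-R)^{-2}a_i .$$
Part (c) follows from (b) if $d_i\ge2\sigma$, and from $|r_i|\le\sigma$ otherwise. □

## 3. Rates for arbitrary matrices

We first bound the growth of the iterates.

**Theorem 3.1.** *For every $A$, $k$, $X_0$, $i$, and $t$,*
$$d_i(t)\le\max\{d_i(0),\nu\}+\big(3\nu\|a_i\|^2t\big)^{1/3}.$$

*Proof.* Let $\phi(s)=\max(s-\nu,0)^3$. Suppose that a step increases $d_i$ by $\delta>0$. Lemma 2.2(a) and the convexity of $\phi$ give
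$$\phi(d_i+\delta)-\phi(d_i)\le\delta\phi'(d_i+\delta)\le3\delta d_i^2\le3\nu\|a_i\|^2 .$$
Other steps do not increase $\phi(d_i)$. Sum over the steps and take cube roots. □

For the other two bounds we measure the set of values that $g$ takes at nearly stationary points. Such sets were studied by Yomdin [16], and the device of following a curve of nearly stationary points is taken from Kurdyka [9]. Here the curve can have infinite length, and Lemma 2.2 compensates for this.

We use two standard facts [6, Chaps. 3, 6, 7]. First, a semialgebraic function on an interval $(\alpha,\beta)$ is monotone near $\alpha$. Second, definable choice and cell decomposition give the following.

> **(S)** Let $W_{p,v}\subset\mathbb R^q$ be a semialgebraic family of sets indexed by a parameter vector $p$ and by $v\in\mathbb R$. There is an integer $N$ such that, for every $p$, the set $\{v:W_{p,v}\neq\emptyset\}$ is a union of at most $N$ points and open intervals. On each of these intervals there is a $C^1$ selection $v\mapsto w(v)\in W_{p,v}$ with monotone coordinates.

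**Lemma 3.2.** *For $\eta>0$, let $V(\eta)$ be the set of values $g(d)\le\sigma^2$ taken at points $d\ge0$ that have a residual with $\|r\|\le\eta$. Then $V(\eta)$ is a union of at most $N$ points and intervals, each of length at most $8n(\sigma^3\eta)^{1/2}$, where $N$ depends only on $n$.*

*Proof.* Apply (S), with parameters $(\widehat A,\sigma,\eta)$, to the admissible pairs $(d,M)$ with $g(d)=v$. Take the largest $N$ over the possible $k$. On each interval we obtain a curve $d(v)$ with $g(d(v))=v$. In (2.1) put $h=d(v')-d(v)$ and let $v'\to v$ from both sides. This gives
$$1=2\,r(v)^Td'(v).\tag{3.1}$$
By Lemma 2.2(c), $|r_i|\le\min\{\eta,4\sigma^3/d_i^2\}$. Now integrate (3.1), using the monotonicity of each $d_i$ and the formula
$$\int_0^\infty\min\{\eta,\kappa/s^2\}\,ds=2(\kappa\eta)^{1/2}.\tag{3.2}$$
□

For PFM, the stopping test of [4] is $\|\nabla f(X_t)\|_F\le\mathrm{tol}$.

**Theorem 3.3.** *There is a constant $\gamma_n$, depending only on $n$, such that for every $A$, $k$, $X_0$, and $\mathrm{tol}>0$,*
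$$\#\{t\ge1:\|\nabla f(X_t)\|_F>\mathrm{tol}\}\le\gamma_n\,\sigma^3/\mathrm{tol}^{2}.$$
*In particular, $\nabla f(X_t)\to0$ even when $X_t$ is unbounded.*

*Proof.* Let $\eta\le\sigma$ and consider the steps with $\eta/2<\|r(t)\|\le\eta$. Their values $g_t$ lie in $V(\eta)$ and, by (2.3), are more than $\eta^2/4$ apart. Their number is therefore at most
$$N\big(1+32n(\sigma/\eta)^{3/2}\big)\le33nN(\sigma/\eta)^{3/2}.$$
Since $\|r(t)\|\le\sigma$, summing over $\eta=2^{-j}\sigma$ shows that for every $\eta_0>0$,
$$\#\{t:\|r(t)\|>\eta_0\}\le52nN(\sigma/\eta_0)^{3/2}.\tag{3.3}$$
Lemma 2.2(c) gives $r_i^2(d_i+|r_i|)\le3\sigma^{3/2}|r_i|^{3/2}$. Hence, by (2.4) and Hölder's inequality,
$$\|\nabla f(X_{t+1})\|_F^2\le48\,n^{1/4}\sigma^{3/2}\|r(t)\|^{3/2}.\tag{3.4}$$
Take $\eta_0^{3/2}=\mathrm{tol}^2/(48n^{1/4}\sigma^{3/2})$ in (3.3). □

We have not estimated $\gamma_n$. Combining (3.4) with $\sum_t\|r(t)\|^2\le\sigma^2$ gives the explicit bound $175\,n^{1/3}\sigma^4\,\mathrm{tol}^{-8/3}$ for the same count, at the price of a larger exponent.

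**Theorem 3.4.** *For every $A$, $k$, and $X_0$,*
$$\limsup_{t\to\infty}\ t^{1/3}\big(f(X_t)-f_\infty\big)\le4.5\,\big(k\nu\|\widehat A\|_F^2\big)^{2/3}.$$

*Proof.* Put $\Delta_t=g_t-f_\infty$. We may assume that $\Delta_t>0$ for all $t$. For $f_\infty<v\le g_0$, let $\omega(v)$ be the infimum of $\|r\|$ over residuals at points $d\ge0$ with $g(d)=v$. Such points exist because $g$ is continuous.

The function $\omega$ is semialgebraic and $\omega(g_t)\le\|r(t)\|\to0$. So $\omega$ is nondecreasing near $f_\infty$ and tends to 0 there. It is also positive there, since otherwise a fixed interval would lie in $V(\eta)$ for every $\eta$, contrary to Lemma 3.2.

Fix $\beta>1$. By (S), on some interval $(f_\infty,f_\infty+\epsilon)$ there is a $C^1$ curve $d(v)\ge0$ with monotone coordinates such that $g(d(v))=v$ and $\|r(v)\|\le\beta\omega(v)$. Let $S$ index the coordinates that tend to infinity as $v\downarrow f_\infty$. Then $|S|\le k$, since otherwise $\lambda_{k+1}(B(d))$, and hence $g(d)$, would tend to infinity.

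Integrate (3.1) over $(f_\infty,v)$, where $\|r\|\le\eta:=\beta\omega(v)$. The coordinates outside $S$ contribute $O(\eta)$. For $i\in S$ we have $d_i'\le0$, so Lemma 2.2(a) gives
$$r_id_i'\le\min\{\eta,\ \nu\|a_i\|^2/d_i^2\}\,|d_i'| .$$
By (3.2),
$$v-f_\infty\le4(\nu\eta)^{1/2}\sum_{i\in S}\|a_i\|+O(\eta)\le4(k\nu\eta)^{1/2}\|\widehat A\|_F+O(\eta).$$
Since $\beta>1$ was arbitrary, every $L>4(k\nu)^{1/2}\|\widehat A\|_F$ satisfies $\Delta_t\le L\|r(t)\|^{1/2}$ for large $t$.

Now (2.3) gives $\Delta_t-\Delta_{t+1}\ge\Delta_t^4/L^4$. By the convexity of $s^{-3}$, we have $\Delta_{t+1}^{-3}\ge\Delta_t^{-3}+3/L^4$, so $\limsup t\Delta_t^3\le L^4/3$. The result follows because $f(X_{t+1})\le g_t$ and $(256/3)^{1/3}<4.5$. □

## 4. Diverging communalities

We now regard $d(t)$ as a sequence in the compact space $[0,\infty]^n$. For a point of this space, let $S$ index its infinite coordinates, let $T$ be the complement of $S$, and let $x_*\in\mathbb R^T$ be its finite part. As in the last proof, $|S|\le k$ at any cluster point of $d(t)$.

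Order the indices so that $S$ comes first, and put
$$k'=k-|S|,\qquad b_i=(a_{ji})_{j\in T}\quad(i\in S),\qquad H_*=\widehat A_T+\operatorname{Diag}(x_*).$$
Near the point we use the coordinates $u_i=1/d_i$ for $i\in S$ and $x=d_T$. The set $S$ may be empty. The next lemma shows that each large communality uses up one factor.

**Lemma 4.1.** *Let $|S|\le k$. Near $(u,x)=(0,x_*)$ there are analytic matrix functions $Q$, with orthonormal columns, and $H$, symmetric, satisfying*
$$Q=\begin{bmatrix}0\\ I\end{bmatrix}+O(\|u\|),\qquad H=\widehat A_T+\operatorname{Diag}(x)-\sum_{i\in S}u_ib_ib_i^T+O(\|u\|^2),$$
*such that for $u>0$ the residuals at $d$ are exactly the matrices*
$$Q(H-M')Q^T,\qquad M'\in\Pi_{k'}(H).$$
*Both functions also depend analytically on $A$.*

*Proof.* We use the Riccati equation for an invariant subspace [13, Chap. V]. Let $U=\operatorname{Diag}(u)$ and $Z=\widehat A_T+\operatorname{Diag}(x)+A_{TS}W$. For $u>0$, the identity
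$$B(d)\begin{bmatrix}W\\ I\end{bmatrix}=\begin{bmatrix}W\\ I\end{bmatrix}Z$$
is equivalent to $W=U(WZ-\widehat A_SW-A_{ST})$. The implicit function theorem at $u=0$, $W=0$ gives an analytic solution $W=-UA_{ST}+O(\|u\|^2)$. Set
$$G=(I+W^TW)^{1/2},\qquad Q=\begin{bmatrix}W\\ I\end{bmatrix}G^{-1},\qquad H=GZG^{-1}.$$
For $u>0$ we have $B(d)Q=QH$, so $H$ is symmetric there, and hence everywhere by analyticity. The expansions follow from $G=I+O(\|u\|^2)$.

By interlacing, $B(d)$ has at least $|S|$ eigenvalues that are no smaller than $\min_{i\in S}d_i-\nu$. For small $u$ this number exceeds $\|H\|$. So the $|S|$ largest eigenvalues are positive and belong to the orthogonal complement of the range of $Q$. The truncation retains them and applies $\Pi_{k'}$ to $H$. □

Call a pair $(M,R)$ of symmetric matrices a *stationary pair for $\widehat A_T$* if
$$MR=0,\qquad\operatorname{diag}(R)=0,\qquad\operatorname{off}(M)+R=\widehat A_T .$$
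If also $M=XX^T$, then $X$ is a stationary point of the least squares problem for $A_T$.

**Corollary 4.2.** *At every cluster point of $d(t)$ there is a stationary pair $(M_*,R_*)$ for $\widehat A_T$ with $M_*+R_*=H_*$, $M_*\in\Pi_{k'}(H_*)$, and $\|R_*\|_F^2=f_\infty$. In particular, $x_*=\operatorname{diag}(M_*)$.*

*Proof.* Pass to a subsequence along which $d(t)$ tends to the cluster point and the matrices $M'$ of Lemma 4.1 converge. Then use $r(t)\to0$ and the closedness of the graph of $\Pi_{k'}$. □

We call a cluster point *regular* if it has the following three properties.

- **(R1)** For $H$ near $H_*$, the set $\Pi_{k'}(H)$ consists of one matrix, which is analytic in $H$. We write this matrix as $H-\rho(H)$.
- **(R2)** The Jacobian $K$ of $x\mapsto\operatorname{diag}\rho(\widehat A_T+\operatorname{Diag}(x))$ at $x_*$ is nonsingular.
- **(R3)** $c_i:=-b_i^TR_*b_i\ne0$ for every $i\in S$.

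As in (2.1), $\|\rho(H+E)\|_F^2\le\|\rho(H)+E\|_F^2$. So the gradient of $\|\rho(H)\|_F^2$ is $2\rho(H)$, and $2K$ is the Hessian at $x_*$ of
$$g_T(x)=\|\rho(\widehat A_T+\operatorname{Diag}(x))\|_F^2 .$$
The same inequality shows that $J=I-K$ is positive semidefinite. By (R2), 1 is not an eigenvalue of $J$. It may have eigenvalues greater than 1, which the next lemma allows for.

**Lemma 4.3.** *Let $J$ be symmetric positive semidefinite with no eigenvalue 1. Suppose that $w_t\to0$ and $w_{t+1}=Jw_t+o(\|w_t\|)+O(\epsilon_t)$. If $\epsilon_t=t^{-4/3}$ then $w_t=O(t^{-4/3})$. If $\epsilon_t\equiv0$ then $w_t\to0$ geometrically.*

*Proof.* Choose $\theta\in(0,1)$ so that $J$ has no eigenvalue in $(1-\theta,1+\theta)$. Let $p_t$ and $q_t$ be the norms of the components of $w_t$ belonging to the eigenvalues below and above 1. For some $c>0$ and all large $t$,
$$p_{t+1}\le(1-\theta)p_t+\delta_t,\qquad q_{t+1}\ge(1+\theta)q_t-\delta_t,\qquad\delta_t=\tfrac\theta4(p_t+q_t)+c\epsilon_t .$$
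If $q_t-p_t>4c\epsilon_t/\theta$ for one such $t$, then $q_{t+1}-p_{t+1}\ge q_t-p_t$. By induction $q_t-p_t$ stays bounded away from zero, contradicting $w_t\to0$. Thus $q_t\le p_t+4c\epsilon_t/\theta$, and so $p_{t+1}\le(1-\theta/2)p_t+2c\epsilon_t$. Both claims follow. □

**Theorem 4.4.** *Suppose that $d(t)$ converges in $[0,\infty]^n$ to a regular point. Then $C(X_t)$ converges to $C_\infty=A-(0\oplus R_*)$. If $S=\emptyset$ then $X_tX_t^T\to M_*$ geometrically. If $S\ne\emptyset$ then every $c_i$ is positive and*
$$\begin{aligned}
d_i(t)&\sim(3c_it)^{1/3}\quad(i\in S),&\qquad \|C(X_t)-C_\infty\|_F&=\Theta(t^{-1/3}),\\
f(X_t)-f_\infty&\sim\frac{2}{(3t)^{1/3}}\sum_{i\in S}c_i^{2/3},&\qquad \|\nabla f(X_t)\|_F^2&\sim\frac{16}{3t}\sum_{i\in S}c_i .
\end{aligned}\tag{4.1}$$

*Proof.* By Lemma 4.1 and (R1), the residual is an analytic function of $(u,x)$ near $(0,x_*)$. Hence $R_t\to0\oplus R_*$ and $C(X_t)\to C_\infty$.

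For $i\in S$, Lemma 2.2(b) gives $d_i(t)^2r_i(t)\to-c_i$. Therefore $d_i(t+1)^3-d_i(t)^3\to3c_i$. Since $d_i(t)\to\infty$ and $c_i\neq0$, we conclude that $c_i>0$ and $d_i(t)^3\sim3c_it$. It follows that $u(t+1)-u(t)=O(t^{-4/3})$.

The vector $x(t+1)$ is an analytic function of $(u(t),x(t))$ whose derivative in $x$ at $(0,x_*)$ is $J$. So $w_t=x(t+1)-x(t)=-r_T(t)$ satisfies the hypotheses of Lemma 4.3. If $S=\emptyset$, then $d(t)$ converges geometrically, and by (R1) so does $X_tX_t^T$.

Now let $S\ne\emptyset$. Then $r_T(t)=O(t^{-4/3})$, and summing gives $x(t)-x_*=O(t^{-1/3})$. Analyticity gives the upper bound on $\|C(X_t)-C_\infty\|_F$. Expanding $g=\|\rho(H)\|_F^2$ about $H_*$ and using $\operatorname{diag}(R_*)=0$, we obtain
$$g_t-f_\infty=2\sum_{i\in S}c_iu_i(t)+O(t^{-2/3}).$$
With (2.3), this gives the formula for $f(X_t)$. That formula gives the lower bound on $\|C(X_t)-C_\infty\|_F$, because $\|A-C\|_F^2$ is locally Lipschitz in $C$. Finally, in (2.4) the terms with $i\in T$ are $O(t^{-8/3})$, while $r_i^2d_i\sim c_i^2/d_i^3\sim c_i/(3t)$ for $i\in S$. □

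## 5. Generic convergence

We now remove the hypotheses of Theorem 4.4 for almost every $A$, with respect to Lebesgue measure on the off-diagonal elements. The dimension counts are of the kind used by Shapiro [12] for exact factor decompositions and by Alizadeh, Haeberly, and Overton [1] in semidefinite programming.

**Lemma 5.1.** *Almost every $A$ has the following properties, for every nonempty $T\subseteq\{1,\dots,n\}$.*

(a) *If $M$ is symmetric and $\operatorname{off}(M)=\widehat A_T$, then no nonzero symmetric $Y$ with zero diagonal satisfies $MY=0$.*

(b) *There are finitely many stationary pairs $(M,R)$ for $\widehat A_T$ with $R\ne0$. For each of them, $M+R$ is nonsingular, $M$ and $R$ have no common nonzero eigenvalue, and $b_i^TRb_i\ne0$ for all $i\notin T$.*

(c) *For each pair in (b), let $H=M(H)+R(H)$ be the analytic continuation of the splitting $M+R$ by spectral projectors. Then the Jacobian of $h\mapsto\operatorname{diag}R(M+R+\operatorname{Diag}(h))$ at $0$ is nonsingular.*

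(d) *For almost every $d\in\mathbb R^n$, the matrix $B(d)$ is nonsingular and none of its eigenvectors has a zero element.*

*Proof.* Let $m=|T|$. The symmetric matrices of order $m$ with zero diagonal form a space of dimension $D=m(m-1)/2$.

The manifold of symmetric matrices of a given rank has normal space $\{Y:MY=0\}$ at $M$. So (a) says that $\widehat A_T$ is a regular value of $\operatorname{off}$ on each such manifold. By Sard's theorem this holds almost everywhere.

For (b) and (c), we first treat pairs in which $R$ has no zero row. Let $\mathcal P$ be the manifold of symmetric pairs with $MR=0$, $\operatorname{rank}M=p$, and $\operatorname{rank}R=q$, and put $s=m-p-q$. Such a pair consists of two orthogonal subspaces with a nonsingular symmetric form on each. Hence
$$\dim\mathcal P=m(m+1)/2-s(s+1)/2 .$$
For nonsingular $F$, the map $(M,R)\mapsto(F^{-T}MF^{-1},FRF^T)$ preserves $\mathcal P$. Along $F=I+\tau E$, the derivative of $\operatorname{diag}(R)$ is $2\operatorname{diag}(ER)$. This can be any vector when $R$ has no zero row. So the pairs in $\mathcal P$ for which $R$ has zero diagonal and no zero row form a semialgebraic manifold $\mathcal C$ of dimension $D-s(s+1)/2$.

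The pairs in $\mathcal C$ with a common nonzero eigenvalue meet each curve $\tau\mapsto(M,\tau R)$, $\tau>0$, in a finite set. They therefore form a semialgebraic subset of lower dimension.

Consider the map $\pi(M,R)=\operatorname{off}(M+R)$ on $\mathcal C$. Sets of dimension less than $D$ have null images, and the critical values of $\pi$ form a null set. Thus for almost every $\widehat A_T$, each preimage has $s=0$, has no common nonzero eigenvalue, and is a point at which the derivative of $\pi$ is invertible. The preimages are isolated and form a semialgebraic set, so there are finitely many.

Near such a preimage, $H=M+R$ is a local coordinate on $\mathcal P$, and $\mathcal C$ is the regular level set $\operatorname{diag}R(H)=0$. A null vector $h$ of the Jacobian in (c) gives a tangent vector $\operatorname{Diag}(h)$ to $\mathcal C$ that the derivative of $\pi$ annihilates. Hence $h=0$.

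For $i\notin T$, the elements of $b_i$ do not occur in $\widehat A_T$, and each of the finitely many quadratic forms $b_i^TRb_i$ is nonzero. By Fubini's theorem, none of them vanishes for almost every $A$.

Now suppose that $A$ has these properties for every $T$, and that a stationary pair has $R\neq0$ with row $i$ equal to zero. Let $T'$ index the nonzero rows of $R$. Then $(M_{T'},R_{T'})$ is a stationary pair for $\widehat A_{T'}$ with no zero row. Moreover $A_{iT'}R_{T'}=M_{iT'}R_{T'}=0$, which contradicts the previous paragraph applied to $T'$. This completes (b) and (c).

Almost every symmetric matrix has the property in (d), so (d) follows from Fubini's theorem. □

We call $A$ *generic* if it has the properties in Lemma 5.1. A random correlation matrix whose distribution has a density is generic with probability 1.

**Theorem 5.2.** *Let $A$ be generic. For every $k$, every $X_0$, and every choice of minimizers in (1.1), the matrices $C(X_t)$ converge. Exactly one of the following holds.*

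(i) *$X_tX_t^T$ converges geometrically to $X_*X_*^T$, where $\nabla f(X_*)=0$.*

(ii) *There is a set $S$ with $1\le|S|\le k$ such that $d_i(t)\to\infty$ for $i\in S$, while the other communalities converge. The limit $C_\infty$ agrees with $A$ in the rows and columns indexed by $S$. On the complement $T$ it equals $C(X_*)$, where $X_*$ is a stationary point of the $(k-|S|)$ factor problem for $A_T$. The relations (4.1) hold, with*
$$c_i=b_i^T\big(C(X_*)-A_T\big)b_i>0 .$$

*When $|S|=k$, we interpret $C(X_*)$ as $I$.*

*Proof.* Suppose first that $f_\infty>0$. By Corollary 4.2 and Lemma 5.1(b), the sequence $d(t)$ has finitely many cluster points in $[0,\infty]^n$. Its cluster set is connected because $d(t+1)-d(t)\to0$. So $d(t)$ converges in $[0,\infty]^n$.

We check that the limit is regular. If $\operatorname{rank}M_*=k'$, the retained eigenvalues of $H_*$ are positive and, by Lemma 5.1(b), strictly larger than the others. If $\operatorname{rank}M_*<k'$, the other eigenvalues are negative, since $H_*$ is nonsingular. In both cases (R1) holds, with $\rho(H)=R(H)$. Parts (c) and (b) of Lemma 5.1 give (R2) and (R3). Theorem 4.4 now gives (i) or (ii).

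Now suppose that $f_\infty=0$. Exact fits need not be isolated, so a different argument is needed. If some $R_t$ is zero, then $X_tX_t^T$ is eventually constant and (i) holds. Otherwise we claim that
$$\liminf_{t\to\infty}\|r(t)\|/\|R_t\|_F>0 .\tag{5.1}$$
If not, take a subsequence along which the ratio tends to 0 and $d(t)$ converges in $[0,\infty]^n$. Write $R_t=Q(H-M')Q^T$ as in Lemma 4.1. Along a further subsequence,
$$M'\to M_*,\qquad (H-M')/\|R_t\|_F\to Y .$$
Then $\operatorname{off}(M_*)=\widehat A_T$, $M_*Y=0$, $\operatorname{diag}(Y)=0$, and $\|Y\|_F=1$. This contradicts Lemma 5.1(a), so (5.1) holds.

By (5.1) and (2.3), $g_t\to0$ geometrically. Hence $R_t$, $d(t)$, and $X_{t+1}X_{t+1}^T=B(d(t))-R_t$ all converge geometrically, and (i) holds. □

In [4] the last iterate is mapped into $\Omega$ by the projection $P$ that normalizes each row of norm greater than 1. In case (ii) this removes the very correlations that the iteration has learned to reproduce.

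**Corollary 5.3.** *In case (ii) of Theorem 5.2, $C(P(X_t))$ converges to a matrix whose rows indexed by $S$ are those of the identity. If $|S|=k$, as is always the case when $k=1$, the limit is $I$.*

*Proof.* For $i\neq j$, the projection divides the $(i,j)$ element of $C(X_t)$ by $\big(\max\{1,d_i(t)\}\max\{1,d_j(t)\}\big)^{1/2}$. □

The point $X_*$ in Theorem 5.2 might be a saddle point. We show that this is exceptional by adapting the argument of Lee et al. [10] to limits at infinity.

**Theorem 5.4.** *Let $A$ be generic and fix $k$. For almost every $d(0)\in[0,\infty)^n$, the point $X_*$ in Theorem 5.2 is a local minimizer: of $f$ in case (i), and of the $(k-|S|)$ factor objective for $A_T$ in case (ii).*

*Proof.* If $f_\infty=0$ then $X_*$ is a global minimizer. Otherwise $d(t)$ tends to one of finitely many regular points. If $K$ is positive definite at that point, then $x_*$ is a local minimizer of $g_T$, and the conclusion follows from (2.2) applied to $A_T$. It remains to show that a regular point at which $J$ has an eigenvalue greater than 1 attracts only a null set of starts.

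Write $\Phi(d)=d-r$ for one step. Near the point, $r$ is analytic in $(u,x)$, its components in $S$ vanish at $u=0$, and $\partial/\partial d_i=-u_i^2\,\partial/\partial u_i$ for $i\in S$. Hence $\Phi'(d)$ tends to $I\oplus J$ as $d$ approaches the point.

Let $E\subseteq\mathbb R^T$ be spanned by the eigenvectors of $J$ whose eigenvalues exceed 1, and let $1+\theta$ be the smallest of these eigenvalues. For suitable $L$ and $\epsilon$, we have $\|\Phi'-I\oplus J\|\le\theta/4$ on the convex set
$$\mathcal U=\{d:\ d_i>L\ (i\in S),\ \|x-x_*\|<\epsilon\}.$$
Take two distinct starts whose orbits stay in $\mathcal U$. Let $q_t$ and $p_t$ be the norms of the components of their difference in $E$ and $E^\perp$. If $q_t\ge p_t$ then
$$q_{t+1}\ge(1+\theta/2)q_t\ge p_{t+1}.$$
Since $q_t<2\epsilon$ for all $t$, we cannot have $p_0=0$. So the Borel set of points whose orbits stay in $\mathcal U$ meets each translate of $E$ at most once, and it is null.

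Finally we show that preimages of null sets under $\Phi$ are null. Outside the null set excluded in Lemma 5.1(d), a matrix $B(d)$ with $d\ge0$ has simple nonzero eigenvalues, and $\lambda_1>0$. Locally the truncation is a matrix function $\varphi(B)$, where $\varphi(s)=s$ near the retained eigenvalues and $\varphi(s)=0$ near the others. The divided difference formula for its derivative [8, sect. 3.2] gives
$$h^T\Phi'(d)h=\sum_{j,l}\varphi[\lambda_j,\lambda_l]\,\big(v_j^T\operatorname{Diag}(h)v_l\big)^2 .$$
All the divided differences are nonnegative, and those with $j=1$ are positive. Since $v_1$ has no zero element, $\Phi'(d)$ is positive definite. So $\Phi$ is a local diffeomorphism outside a null set. Every orbit that tends to the given point eventually stays in $\mathcal U$, so its start lies in a countable union of null sets. □

Table 5.1 collects the rates.

**Table 5.1.** *Behavior of PFM. The last row counts the steps on which the gradient norm exceeds* tol, *as* tol $\to0$.

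| | Every $A$ | Generic $A$, case (i) | Generic $A$, case (ii) |
|---|---|---|---|
| Largest communality | $O(t^{1/3})$ | bounded | $\Theta(t^{1/3})$ |
| $f(X_t)-f_\infty$ | $O(t^{-1/3})$ | geometric | $\Theta(t^{-1/3})$ |
| Error in $C(X_t)$ | see section 6.3 | geometric | $\Theta(t^{-1/3})$ |
| Number of steps | $O(\mathrm{tol}^{-2})$ | $O(\log(1/\mathrm{tol}))$ | $\sim\frac{16}{3}\,\mathrm{tol}^{-2}\sum_{i\in S}c_i$ |

## 6. Examples

### 6.1. Sharpness of the exponents

When $|S|=k$, the constants $c_i$ can be read directly from $A$.

**Theorem 6.1.** *Suppose that $|S|=k$ and $b_i^T\widehat A_Tb_i<0$ for every $i\in S$. Then there are $L,\epsilon>0$ and a neighborhood of $A$ with the following property. For each symmetric matrix with unit diagonal in the neighborhood, every orbit that enters*
$$\mathcal T=\{d\ge0:\ d_i>L\ (i\in S),\ d_j<\epsilon\ (j\in T)\}$$
*satisfies (4.1), with $c_i=-b_i^T\widehat A_Tb_i$ computed from that matrix.*

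*Proof.* Apply Lemma 4.1 with $k'=0$ and $x_*=0$. It gives
$$R=0\oplus\big(\widehat A_T+\operatorname{Diag}(x)\big)+O(\|u\|),$$
uniformly near $A$. So one step replaces $x$ by a vector of size $O(\|u\|)$. By Lemma 2.2(b), $d_i^2r_i=-c_i+O(\|u\|+\|x\|)$ for $i\in S$.

Choose the neighborhood and $\epsilon$ small, and then $L$ large. Then $\mathcal T$ is invariant, and each step increases $d_i$ by at least $c_i/(2d_i^2)$ for $i\in S$. Thus $u(t)\to0$ and $x(t)\to0$. The limit is regular, because $\rho(H)=H$ and $K=I$, so Theorem 4.4 applies. □

**Corollary 6.2.** *Let $1\le k\le n-2$. There is a nonempty open set of pairs $(A,X_0)$, with $A$ a positive definite correlation matrix and $X_0\in\Omega$, on which (4.1) holds with $|S|=k$. Hence the exponents in Theorems 3.1, 3.3, and 3.4 cannot be improved.*

*Proof.* Let $e$ be the vector of ones. For $\widehat A=I-ee^T$ and any $S$ with $|S|=k$,
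$$b_i^T\widehat A_Tb_i=-(n-k)(n-k-1)<0,$$
so Theorem 6.1 applies. The iteration commutes with the scaling $(\widehat A,d)\mapsto(w\widehat A,wd)$ for $w>0$. For small $w$, all the scaled matrices $I+w\widehat A$ from a bounded neighborhood are positive definite, and $w\mathcal T$ meets $(0,1)^n$. □

### 6.2. A one factor problem

The slow regime does not require an unusual start. Take $k=1$ and the positive definite matrix
$$A=\begin{bmatrix}1&1/2&1/2\\ 1/2&1&-1/4\\ 1/2&-1/4&1\end{bmatrix}.$$
Consider $d=(p,x,x)$ with $p\ge x\ge0$. This form includes three customary starts: $d=0$, $d=e$, and the squared multiple correlations $(2/3,7/12,7/12)$.

The matrix $B(d)$ has the eigenvalue $x+1/4$, with eigenvector $(0,1,-1)^T$. On the orthogonal complement it acts as
$$\begin{bmatrix}p&1/\sqrt2\\ 1/\sqrt2&x-1/4\end{bmatrix}.$$
Let $\lambda_\pm$ be the eigenvalues of this block. Then $\lambda_+>x+1/4$, and its unit eigenvector $(\alpha,\beta)$ satisfies $\alpha^2\ge\beta^2>0$. The next iterate, $\lambda_+(\alpha^2,\beta^2/2,\beta^2/2)$, is therefore of the same form.

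No point of this form has $r=0$. Indeed, $r_1=\lambda_-\beta^2=0$ forces $r_2=(x+1/4)/2>0$. Since $r(t)\to0$, the orbit has no bounded subsequence, so $p\to\infty$. Also $x$ stays bounded, because $x+1/4$ is an eigenvalue of $R$. Lemma 4.1 then gives $x\to0$, so the orbit enters $\mathcal T$. Here $c_1=1/8$, and
$$d_1(t)\sim(3t/8)^{1/3},\qquad\|\nabla f(X_t)\|_F^2\sim\frac{2}{3t},\qquad C(P(X_t))\to I .$$
The finitely many steps before the orbit enters $\mathcal T$ depend continuously on the data. So the slow regime persists under small changes of $A$ and $d(0)$.

For $\mathrm{tol}=10^{-3}$ and constants $c_i$ of moderate size, (4.1) suggests millions of steps. This is the order of magnitude reported for the matrix (6.3) of [4], although we do not claim to have identified the limit of that run.

### 6.3. Ties

Let $n=4$, $k=1$, and $\widehat A=w(I-ee^T)$ with $0<w<1/3$. At $d=(w/3)e$, the largest eigenvalue of $B(d)$ is $4w/3$, and its eigenspace is $e^\perp$. Both
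$$\sqrt{w/3}\,(1,1,-1,-1)^T\qquad\text{and}\qquad\sqrt{w/3}\,(1,-1,1,-1)^T$$
are minimizers in (1.1), and both leave $d$ unchanged. If we alternate between them, $C(X_t)$ does not converge. So Theorem 5.2, which allows any choice of minimizers, cannot hold for all $A$.

## 7. Conclusions

The principal factors method has a global convergence theory even though its iterates can be unbounded. For every input it meets a gradient stopping test within $O(\mathrm{tol}^{-2})$ steps, and its objective converges at the rate $O(t^{-1/3})$. Both exponents are sharp for $k\le n-2$. For almost every matrix the fitted matrices converge from every start, either geometrically or with error of exact order $t^{-1/3}$. This dichotomy is consistent with the mixture of very fast and very slow runs seen in [4].

In the slow regime, further iteration does not rescue the constrained problem, since the final projection sends all correlations of the diverging variables to zero. This supports the recommendation in [4] to enforce the constraints within the method.

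None of our results guarantees a global minimizer. We also leave open whether $C(X_t)$ converges for every nongeneric matrix when ties are broken by a fixed rule.
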